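# Hypergraph Optimization Problems: When Does a Single Problem Force Linearity?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pekeč proved that a local, normalized, complete and smoothly separable objective function is linear if, for every set of feasible solutions, the optimal solutions do not depend on the unit of measurement. We show that completeness can be deleted and separability weakened to differentiability at the origin.

We then require invariance for just *one* set of feasible solutions, assuming real weights and an objective function that is a sum of continuous functions of single weights. An optimal solution independent of the unit always exists if and only if, in each orthant, an optimal solution can be chosen constant on the cells cut out by finitely many weighted power sums. For the traveling salesman problem (at least five cities) and the assignment problem (size at least two), an invariant local objective function whose terms tend to $\pm\infty$ with the weights is, up to a constant, linear in one common power of the positive and negative parts of the weights. If a solution is valued by summing one odd increasing bijection of its weights, invariance forces a signed power exactly when the feasible solutions do not form a $\Delta$-matroid.

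## 1 Introduction

Let $n\ge2$ and let $\mathcal H$ be a **hypergraph** on $[n]=\{1,\dots,n\}$, that is, a nonempty family of subsets. An objective function $P$ assigns a function $f_S:\mathbf R^n\to\mathbf R$ to each solution $S$. For weights $\mathbf w\in\mathbf R^n$ we consider the problem

$$\max\{f_S(\mathbf w):S\in\mathcal H\}\tag{1}$$

and denote its set of optimal solutions by $\mathrm{Opt}(\mathbf w)$. When the weights are lengths or prices, their unit is arbitrary, so a sound model should satisfy

$$\mathrm{Opt}(\lambda\mathbf w)=\mathrm{Opt}(\mathbf w)\qquad\text{for all }\mathbf w\in\mathbf R^n,\ \lambda>0.\tag{2}$$

Pekeč [9] (see also [11]) used this requirement to explain the prevalence of linear models. He takes $f_S$ to be defined for all proper subsets $S$ of $[n]$, and says that $P$ has property **(ILS)** if (2) holds for *every* hypergraph of proper subsets. He makes four further assumptions.

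**Locality (L).** The function $f_S$ depends only on the weights $w_i$ with $i\in S$.

**Normality (N).** For every $i$, $f_{\{i\}}(\mathbf w)=w_i$.

**Completeness (C).** For $S\ne\emptyset$, $f_S$ is onto $\mathbf R$.

**Separability (S).** Each $\partial f_S/\partial w_i$ is a $C^1$ function of $w_i$ alone.

His main theorem states that, under these assumptions, **(ILS)** holds if and only if every $f_S$ has the form

$$f_S(\mathbf w)=\sum_{i\in S}C_{S,i}w_i.\tag{3}$$

Our first result reaches this conclusion from weaker hypotheses. It uses neither **(C)** nor **(S)**, and it needs only one change of unit.

**Theorem 1** *Let $P$ be defined on all proper subsets of $[n]$ and satisfy* **(L)** *and* **(N)**, *and let every $f_S$ be differentiable at $\mathbf 0$. Fix one positive $\lambda\neq1$ and, for each $S$, one element $j(S)\notin S$. Then $\mathrm{Opt}(\lambda\mathbf w)=\mathrm{Opt}(\mathbf w)$ for all $\mathbf w$ and all the hypergraphs $\{S,\{j(S)\}\}$ if and only if every $f_S$ has the form (3).*

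Both theorems compare a solution with a singleton outside it. In an actual model this comparison may have no meaning: one edge is not a traveling salesman tour. Moreover, (2) says nothing about the order of two tours when neither is optimal. The main question of this paper is therefore the following. What does invariance imply when it is known only for the one hypergraph being modeled?

From now on $\mathcal H$ is fixed, and $f_S$ need only be defined for $S\in\mathcal H$. We use three properties.

**Weak Invariance (WI).** For every $\mathbf w$, some $S\in\mathcal H$ is optimal at $\lambda\mathbf w$ for all $\lambda>0$. This follows from (2).

**Additivity (A).** There are constants $c_S$ and continuous functions $\varphi_{S,i}$ with $\varphi_{S,i}(0)=0$, called **terms**, such that

$$f_S(\mathbf w)=c_S+\sum_{i=1}^n\varphi_{S,i}(w_i).\tag{4}$$

This is **(S)** without smoothness. Under **(L)**, $\varphi_{S,i}=0$ for $i\notin S$.

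**Unboundedness (U).** Whenever $i\in S\in\mathcal H$, the term $\varphi_{S,i}(t)$ tends to $+\infty$ as $t\to+\infty$ and to $-\infty$ as $t\to-\infty$.

A **power sum** is a function $\sum_iC_i|w_i|^p$ with $p>0$. Orthants are always open. The next theorem applies to every hypergraph and assumes none of **(L)**, **(N)**, **(C)**, smoothness or monotonicity.

**Theorem 2** *Let $P$ satisfy* **(A)**. *Then* **(WI)** *holds if and only if for every orthant $O$ there is a finite, possibly empty, set of nonzero power sums with the following property. When their zero sets are removed from $O$, each connected component of the remainder has a solution that is optimal at all of its points.*

Thus the choice of a solution need only change across walls that are hyperplanes in powers of the weights. The exponent may vary from wall to wall.

For many hypergraphs, invariance restricts the form of the objective function itself. Call $\mathcal H$ **separated** if no element lies in all of its members and $|S\setminus T|\ge2$ for all distinct $S,T\in\mathcal H$. Examples are the Hamiltonian cycles of $K_m$, $m\ge5$, and the perfect matchings of $K_{m,m}$, $m\ge2$. Call the terms **commensurable** if there is a constant $M$ such that $|\varphi_{S,i}(s)|\le M|\varphi_{T,j}(t)|$ whenever $i\in S\in\mathcal H$, $j\in T\in\mathcal H$, and $|s|=|t|$ is sufficiently small. Write $t^\pm=\max(\pm t,0)$.

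**Theorem 3** *Let $\mathcal H$ be separated and let $P$ satisfy* **(L)**, **(A)** *and* **(U)**.

*(a) If* **(WI)** *holds, then all $c_S$ are equal, and on each of the half-lines $t\ge0$ and $t\le0$ every term is a finite linear combination of functions $|t|^p$, $p>0$.*

*(b) Suppose that the terms are commensurable, or that $\mathcal H$ is one of the two examples above. Then each of* **(WI)** *and (2) is equivalent to the existence of $c\in\mathbf R$ and positive $p,a_{S,i},b_{S,i}$ such that*

$$f_S(\mathbf w)=c+\sum_{i\in S}\big(a_{S,i}(w_i^+)^p-b_{S,i}(w_i^-)^p\big)\qquad\text{for all }S\in\mathcal H.\tag{5}$$

*(c) Suppose that every $\varphi_{S,i}$, $i\in S\in\mathcal H$, has a nonzero derivative at $0$. Then* **(WI)** *holds if and only if, up to a common additive constant, every $f_S$ has the form (3).*

When the contribution of an element does not depend on the solution containing it, we obtain a complete answer for every hypergraph. Suppose that

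$$f_S(\mathbf w)=\sum_{i\in S}\varphi_i(w_i),\quad\text{each }\varphi_i\text{ an increasing bijection of }\mathbf R\text{ with }\varphi_i(0)=0.\tag{6}$$

For a **signed element** $e=(i,\sigma)$, $\sigma=\pm1$, put $\varphi_e(t)=|\varphi_i(\sigma t)|$ for $t\ge0$. Suppose that $\mathbf u$ has no zero coordinate and that the *linear* problem $\max\{\sum_{i\in S}u_i:S\in\mathcal H\}$ has exactly two optimal solutions $S,T$. We then call
$$\{(i,\operatorname{sgn}u_i):i\in S\triangle T\}$$
a **link**. The links form a set system on the $2n$ signed elements, whose connected components we call **blocks**. A block is **rigid** if it contains a link of size at least three. These notions depend on $\mathcal H$ alone.

**Theorem 4** *Let $\mathcal H$ be arbitrary and let $P$ have the form (6). Then each of* **(WI)** *and (2) is equivalent to the following condition. For every block $B$ there are an increasing bijection $\theta_B$ of $[0,\infty)$ and constants $\kappa_e>0$ such that*

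$$\varphi_e(t)=\theta_B(\kappa_et)\qquad(e\in B,\ t\ge0),\tag{7}$$

*where $\theta_B(t)=t^{p_B}$ for some $p_B>0$ if $B$ is rigid.*

Call $\mathcal H$ **indecomposable** if there is no partition of $[n]$ into nonempty sets $A,A'$ such that $(S\cap A)\cup(T\cap A')\in\mathcal H$ for all $S,T\in\mathcal H$.

**Corollary 5** *Let $P$ have the form (6).*

*(a) Suppose that all $\varphi_i$ equal one odd function $\varphi$. Then (2) holds if and only if $\mathcal H$ is a $\Delta$-matroid or $\varphi(t)=a\operatorname{sgn}(t)|t|^p$ for some $a,p>0$.*

*(b) Suppose that $\mathcal H$ is indecomposable, that its members have equal size, and that it is not the set of bases of a matroid. Then (2) holds if and only if $\varphi_i(t)=a_i(t^+)^p-b_i(t^-)^p$ for all $i$, with $a_i,b_i>0$ and one exponent $p>0$.*

**Remark.** Invariance of optimal solutions was studied as a question of measurement theory by Roberts [12]. Pekeč [10] relates invariance under all increasing transformations to greedy solutions. That matroids and $\Delta$-matroids admit many invariant objective functions reflects their greedy algorithms (see [3]); the content of Corollary 5 is the converse. Bosi, Sbaiz and Zuanon [2] study affine changes of scale and, like [9], require invariance on all feasible sets.

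The appearance of powers is classical when an entire additive ordering is scale invariant; see Blackorby and Donaldson [1]. Here we have information only about a piece of one level set of $f_S-f_T$. The closest relative of our Lemma 7 that we know is the classification by Hasanis and López [8] of smooth surfaces $f(x)+g(y)+h(z)=0$ of zero curvature, which include cones.

## 2 Proofs of the Theorems

We begin by restating **(WI)** geometrically. Put
$$K_S=\{\mathbf w:S\in\mathrm{Opt}(\lambda\mathbf w)\text{ for all }\lambda>0\}.$$

**Proposition 6** *Let all $f_S$ be continuous. Each $K_S$ is closed, and contains $\mathbf 0$ if it is nonempty. Property* **(WI)** *holds if and only if the sets $K_S$ cover $\mathbf R^n$. In that case $K_S$ contains the closure of the set where $S$ is the only optimal solution.*

**Proof:** The set $K_S$ is an intersection of closed sets and is invariant under positive scaling. The remaining claims follow from the definition of **(WI)**. ∎

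The argument has two ingredients. First we determine $f_S-f_T$ when $K_S$ and $K_T$ have a large intersection. Then we show that there are enough large intersections, although nothing is known in advance about the regularity of these sets. Let $\pi_k:\mathbf R^n\to\mathbf R^{n-1}$ delete the $k$-th coordinate.

**Lemma 7** *Let $\psi(\mathbf w)=c+\sum_i\psi_i(w_i)$, with $\psi_i$ continuous and $\psi_i(0)=0$. Let $O$ be the orthant with signs $\sigma_1,\dots,\sigma_n$, and let*
$$Z=\{\mathbf w\in O:\psi(\lambda\mathbf w)=0\text{ for all }\lambda>0\}.$$
*If some $\pi_k(Z)$ has nonempty interior, then $c=0$ and one of the following holds.*

*(i) There are $p>0$ and constants $C_i$ such that $\psi_i(\sigma_it)=C_it^p$ for all $i$ and $t\ge0$.*

*(ii) There are $j\ne k$ and $\kappa>0$ such that, for $t\ge0$, $\psi_k(\sigma_kt)=-\psi_j(\sigma_j\kappa t)$ and $\psi_i(\sigma_it)=0$ for $i\notin\{j,k\}$.*

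*Moreover, unless $\psi$ vanishes on $O$, the set $Z$ lies in the zero set of a nonzero power sum.*

**Proof:** Letting $\lambda\to0$ gives $c=0$. Put $h_i(s)=\psi_i(\sigma_ie^s)$. These functions are continuous and tend to $0$ as $s\to-\infty$. By hypothesis, for every $(x_i)_{i\ne k}$ in some open box there is a number $z$ such that

$$\sum_{i\ne k}h_i(s+x_i)+h_k(s+z)=0\qquad\text{for all }s\in\mathbf R.\tag{8}$$

We assume nothing about how $z$ depends on the $x_i$.

Let $J=\{i\ne k:h_i\not\equiv0\}$. If $J=\emptyset$, then $h_k\equiv0$ and (i) holds. If $J=\{j\}$, then any one instance of (8) gives (ii), with $\kappa=e^{x_j-z}$.

Suppose $|J|\ge2$. The functions $G_l(s)=\int_{s-1}^sh_l(t)\,dt$ are $C^1$ and also satisfy (8). Their derivatives $g_l(s)=h_l(s)-h_l(s-1)$ satisfy

$$h_l(s)=\sum_{m\ge0}g_l(s-m).\tag{9}$$

In particular, $g_l\not\equiv0$ for $l\in J$.

Choose distinct $i,j\in J$ and fix the other $x_l$. For $s,s'\in\mathbf R$ consider the $C^1$ map
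$$(x_i,x_j)\mapsto\big(G_i(s+x_i)+G_j(s+x_j),\ G_i(s'+x_i)+G_j(s'+x_j)\big).$$
By (8), its image lies in a translate of the $C^1$ curve $z\mapsto-(G_k(s+z),G_k(s'+z))$, and so has planar measure zero. By the inverse function theorem, its Jacobian vanishes:
$$g_i(s+x_i)\,g_j(s'+x_j)=g_i(s'+x_i)\,g_j(s+x_j).$$
Fix $x_j$ and choose $s'$ with $g_j(s'+x_j)\ne0$. Then

$$g_i(s+x_i)=\beta(x_i)\,g_j(s+x_j)\tag{10}$$

for all $s$ and all $x_i$ in an open interval. The function $\beta$ is continuous, and it has no zero because $g_i\not\equiv0$.

Comparing (10) at $x_i$ and at $x_i+y$ gives $g_i(s+y)=b(y)g_i(s)$ for all $s$ and all small $y$, with $b$ continuous. Since $g_i\not\equiv0$, we have $b(0)=1$ and $b(y+y')=b(y)b(y')$ near $0$. Hence $b(y)=e^{py}$ near $0$, for some real $p$. Thus $e^{-ps}g_i(s)$ is locally constant, so $g_i$ is a nonzero multiple of $e^{ps}$. As $g_i$ tends to $0$ at $-\infty$, we have $p>0$.

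By (10), $g_j$ is also a multiple of $e^{ps}$. The exponent is determined by $g_i$, and $j\in J\setminus\{i\}$ was arbitrary. By (9), every $h_l$ with $l\in J$ is a multiple of $e^{ps}$, and by (8) so is $h_k$. This proves (i).

The last assertion is clear in case (i). In case (ii), $\psi(\mathbf w)=\theta(|w_j|)-\theta(\kappa|w_k|)$ on $O$, where $\theta(t)=\psi_j(\sigma_jt)$. If some $\mathbf w\in Z$ has $|w_j|\ne\kappa|w_k|$, then there is $q\in(0,1)$ with $\theta(t)=\theta(qt)$ for all $t>0$. Iterating gives $\theta\equiv\theta(0)=0$, so $\psi$ vanishes on $O$. Otherwise the power sum $|w_j|-\kappa|w_k|$ vanishes on $Z$. ∎

Call distinct $S,T\in\mathcal H$ **neighbors** in an orthant $O$ if $\pi_k(K_S\cap K_T\cap O)$ has nonempty interior for some $k$. Under **(A)**, Lemma 7 then applies to $\psi=f_S-f_T$.

**Lemma 8** *Let $X=X_1\cup\dots\cup X_a$ and $Y=Y_1\cup\dots\cup Y_b$ be unions of closed subsets of $\mathbf R^n$. Let $V\subseteq X\cup Y$ be an open box, possibly unbounded, that meets the interiors of both $X$ and $Y$. Then some $\pi_k(X_\alpha\cap Y_\beta\cap V)$ has nonempty interior.*

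**Proof:** Suppose not. Each of these projections is a countable union of compact sets and has empty interior, so it is meager. Hence $M_k=\pi_k(X\cap Y\cap V)$ is meager for every $k$.

The preimage of a meager set under a coordinate projection is meager. By Baire's theorem we can therefore choose $\mathbf x\in V\cap\operatorname{int}X$ and $\mathbf y\in V\cap\operatorname{int}Y$ such that
$$(y_1,\dots,y_{k-1},x_{k+1},\dots,x_n)\notin M_k\qquad(k=1,\dots,n).$$
Move from $\mathbf x$ to $\mathbf y$ by changing the coordinates one at a time, in order. This path stays in $V$, and its $k$-th segment misses $X\cap Y$ by the choice above. So $X$ and $Y$ split a connected set into two disjoint nonempty closed parts, which is impossible. ∎

**Lemma 9** *Let* **(A)** *and* **(WI)** *hold. If $K_S$ and $K_T$ both have interior points in an orthant $O$, then there is a sequence $S=S_0,\dots,S_r=T$ in which consecutive solutions are neighbors in $O$.*

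**Proof:** Let $X$ be the union of the sets $K_R$ over all $R$ reachable from $S$ by such a sequence, and let $Y$ be the union of the others. If $T$ were not reachable, Lemma 8 with $V=O$ would give a reachable solution with an unreachable neighbor. ∎

**Proof of Theorem 1:**
Sufficiency of (3) is clear. For necessity we create a tie, as in [9, Lemma 3]. Given $S$ and $\mathbf w$, replace $w_{j(S)}$ by $f_S(\mathbf w)$. By **(L)**, this changes neither $f_S(\mathbf w)$ nor $f_S(\lambda\mathbf w)$. By **(N)**, both members of $\{S,\{j(S)\}\}$ are now optimal at $\mathbf w$, hence also at $\lambda\mathbf w$. Therefore $f_S(\lambda\mathbf w)=\lambda f_S(\mathbf w)$ for all $\mathbf w$.

It follows that $f_S(\mathbf 0)=0$ and that the same identity holds for $1/\lambda$. We may thus assume $\lambda<1$, and then
$$f_S(\mathbf w)=\lim_{m\to\infty}\lambda^{-m}f_S(\lambda^m\mathbf w)=\nabla f_S(\mathbf 0)\cdot\mathbf w.$$
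By **(L)**, this has the form (3). ∎

**Proof of Theorem 2:**
Suppose that the power sums exist. Their zero sets are nowhere dense and invariant under positive scaling. Each component therefore contains the ray through any of its points, and so lies in some $K_S$. The closed set $\bigcup_SK_S$ is then dense, and Proposition 6 gives **(WI)**.

Conversely, assume **(WI)** and fix $O$. For every pair of neighbors $S,T$ with $f_S\not\equiv f_T$ on $O$, Lemma 7 provides a nonzero power sum vanishing on $K_S\cap K_T\cap O$. Remove the zero sets of these power sums, and let $\Omega$ be a component of the remaining open set.

Finitely many closed sets cover $\Omega$, so some $K_S$ has an interior point in $\Omega$. Let $X$ be the union of the sets $K_T$ with $f_T\equiv f_S$ on $O$, and let $Y$ be the union of the others. Since $S$ is optimal on $X\cap O$, it suffices to prove $\Omega\subseteq X$.

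If this fails, the open set $\Omega\cap\operatorname{int}X$ has a boundary point in the connected set $\Omega$. An open box $V\subseteq\Omega$ around that point meets $\operatorname{int}X$ but is not contained in $X$. Hence it also meets $\operatorname{int}Y$. Lemma 8 now gives neighbors $T,T'$ with $f_T\not\equiv f_{T'}$ on $O$ and $K_T\cap K_{T'}\cap V\ne\emptyset$. But these points were removed, a contradiction. ∎

**Proof of Theorem 3:**
If (5) holds, all $f_S-c$ are homogeneous of degree $p$. This gives (2), and hence **(WI)**. The same applies to (3). Assume from now on that **(WI)** holds. Let $O(j,\sigma)$ be the orthant in which $\sigma w_j>0$ and all other coordinates are negative.

*Step 1. Every $K_S$ has interior points in every $O(j,\sigma)$.* Consider the points of this orthant with $|w_i|<1$ for $i\in S\cup\{j\}$ and $w_i<-M$ for all other $i$. On this open set, $f_S$ is bounded independently of $M$. Every $T\ne S$ contains an element outside $S\cup\{j\}$, because $|T\setminus S|\ge2$. By **(U)**, the corresponding term tends uniformly to $-\infty$ as $M\to\infty$, while all terms are bounded above on $(-\infty,1]$. For large $M$, therefore, $S$ is the only optimal solution on this set, and Proposition 6 applies.

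In particular, every $K_S$ contains $\mathbf 0$, so all $c_S$ are equal.

*Step 2. If $S,T$ are neighbors in an orthant, then case (i) of Lemma 7 holds for $f_S-f_T$.* For $i\in S\triangle T$, the $i$-th term of $f_S-f_T$ is $\varphi_{S,i}$ or $-\varphi_{T,i}$, which vanishes identically on neither half-line. Since $|S\triangle T|\ge4$, case (ii) is excluded. We call the resulting $p$ the exponent of the pair in that orthant. For $i\in S\setminus T$, the term $\varphi_{S,i}$ is a nonzero multiple of $|t|^p$ on the corresponding half-line.

*Step 3. Proof of (a).* Let $j\in S$ and $\sigma=\pm1$. Choose $T\in\mathcal H$ with $j\notin T$. By Step 1 and Lemma 9, there is a sequence $S=S_0,\dots,S_r=T$ of neighbors in $O(j,\sigma)$. Since $\varphi_{T,j}=0$, Step 2 gives

$$\varphi_{S,j}(\sigma t)=\sum_{l=1}^r(\varphi_{S_{l-1},j}-\varphi_{S_l,j})(\sigma t)=\sum_{l=1}^rC_lt^{p_l}\qquad(t\ge0),\tag{11}$$

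where $p_l$ is the exponent of the $l$-th pair.

*Step 4. Commensurable terms.* Nonzero multiples of $|t|^p$ and $|t|^q$ are commensurable only if $p=q$. By Step 2, all pairs of neighbors in all orthants therefore have the same exponent. Now (11) gives (5), with the signs of the coefficients determined by **(U)**.

Terms with nonzero derivatives at $0$ are commensurable. In (5), such derivatives exist only if $p=1$ and $a_{S,i}=b_{S,i}$. This proves (c).

*Step 5. Tours and assignments.* Call distinct $S,T\in\mathcal H$ *close* if $S\cup T$ contains no third member of $\mathcal H$. We claim that the hypergraph $\{S,T\}$ then satisfies **(WI)**. Given $\mathbf w$, replace the coordinates outside $S\cup T$ by $-M$ to obtain $\mathbf w'$. For large $M$, no third solution is optimal at $\mathbf w'$. So one of $S,T$ is optimal in $\mathcal H$ at every $\lambda\mathbf w'$. By **(L)**, it is optimal in $\{S,T\}$ at every $\lambda\mathbf w$, which proves the claim.

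Steps 1 and 2 did not use the assumption that no element lies in all solutions, so they apply to $\{S,T\}$. With Lemma 9, they show that $f_S-f_T$ is a power sum on every $O(j,\sigma)$. The orthant $O(j,+1)$ and the negative orthant give the same sign to any element of $(S\triangle T)\setminus\{j\}$, so their exponents agree. Hence there is one exponent $p(S,T)$ such that all $\varphi_{S,j}$, $j\in S\setminus T$, and all $\varphi_{T,j}$, $j\in T\setminus S$, are nonzero multiples of $|t|^{p(S,T)}$ on each half-line.

In both examples, any two disjoint edges of a solution $S$ can be exchanged for two other edges to give a solution $T$, and $S,T$ are close. For matchings, this is because $S\cup T$ consists of a 4-cycle and isolated edges. For tours, $S\cup T$ is a subdivision of $K_4$ in which some edge is subdivided, since $m\ge5$. A tour must use that edge, and $K_4$ has only two Hamiltonian cycles through a given edge.

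Any two edges of $S$ are joined by a sequence of edges of $S$ in which consecutive edges are disjoint. For tours, this says that the complement of an $m$-cycle is connected for $m\ge5$. Thus all terms of $f_S$ have one exponent, which is unchanged by an exchange. Finally, the exchanges connect $\mathcal H$: they include transposing two consecutive cities of a tour, or two partners in a matching. So the exponent does not depend on $S$, and **(U)** gives (5). ∎

**Proof of Theorem 4:**
Let $\chi_S$ be the incidence vector of $S$, and let $\Phi(\mathbf w)=(\varphi_1(w_1),\dots,\varphi_n(w_n))$. The map $\Phi$ is a homeomorphism preserving each orthant, and $f_S(\mathbf w)=\chi_S\cdot\Phi(\mathbf w)$. In this proof, optimality at a point refers to the linear problem with those weights. Every link has at least two elements, since the vector defining it has no zero coordinate. As (2) implies **(WI)**, two implications remain.

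Assume **(WI)**. Let $\mathbf u,S,T$ define a link, let $O$ be the orthant of $\mathbf u$, and put $\mathbf d=\chi_S-\chi_T$. Let $W$ be the set of points of $O$ at which exactly $S$ and $T$ are optimal. It is nonempty and relatively open in the hyperplane $\mathbf d^\perp$. For $\mathbf v\in W$ and small $\varepsilon>0$, the only optimal solution at $\mathbf v+\varepsilon\mathbf d$ is $S$, and at $\mathbf v-\varepsilon\mathbf d$ it is $T$. Proposition 6 gives $\Phi^{-1}(W)\subseteq K_S\cap K_T$.

For $k\in S\triangle T$, the set $\pi_k(W)$ is open. So is $\pi_k(\Phi^{-1}(W))$, because $\Phi$ acts coordinatewise. Thus $S,T$ are neighbors in $O$.

In either case of Lemma 7, any two members $e,e'$ of the link satisfy $\varphi_{e'}(t)=\varphi_e(\kappa t)$ for some $\kappa>0$. This is an equivalence relation, so it holds throughout each block, which gives (7). If the link has at least three elements, case (ii) is impossible and $\varphi_e$ is a positive multiple of a power. We can then take $\theta_B$ to be that power.

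Conversely, assume the condition of the theorem. Fix $\lambda>0$ and put $\Gamma(\mathbf u)=\Phi(\lambda\Phi^{-1}(\mathbf u))$. This continuous map preserves each orthant. If $(i,\operatorname{sgn}u_i)\in B$, it changes $|u_i|$ by the strictly increasing map $t\mapsto\theta_B(\lambda\theta_B^{-1}(t))$.

Suppose that $S,T$ define a link at some point of an orthant $O$, and let $\mathbf d=\chi_S-\chi_T$. Then

$$\operatorname{sgn}(\mathbf d\cdot\Gamma(\mathbf u))=\operatorname{sgn}(\mathbf d\cdot\mathbf u)\qquad\text{for all }\mathbf u\in O.\tag{12}$$

Indeed, if the link lies in a rigid block $B$, then $\Gamma$ multiplies all coordinates in $S\triangle T$ by $\lambda^{p_B}$. Otherwise $S\triangle T=\{i,j\}$. Since $\mathbf d\cdot\mathbf u$ has a zero in $O$, it equals $\pm(|u_i|-|u_j|)$ there, and $\Gamma$ applies the same strictly increasing map to $|u_i|$ and $|u_j|$.

Now let $S$ be the only optimal solution at a point $\mathbf u$ of an orthant $O$, and suppose that $S$ is not optimal at $\mathbf v=\Gamma(\mathbf u)$. Three distinct 0-1 vectors are affinely independent. So the points where three solutions tie lie in finitely many subspaces $L$ of codimension two. Choose $\mathbf u'\in O$ near $\mathbf u$, outside all the proper subspaces $L+\mathbf R\mathbf v$, such that $S$ is still the only optimal solution at $\mathbf u'$.

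Let $\mathbf y$ be the last point on the segment from $\mathbf u'$ to $\mathbf v$ at which $S$ is optimal. It is not an endpoint, it lies in $O$, and it lies in none of the subspaces $L$. Hence exactly one other solution $T$ is optimal at $\mathbf y$, and $S,T$ define a link there. For $\mathbf d=\chi_S-\chi_T$ we have $\mathbf d\cdot\mathbf u'>0=\mathbf d\cdot\mathbf y$, so $\mathbf d\cdot\mathbf v<0$. But $\mathbf d\cdot\mathbf u>0$, contrary to (12). Thus $S$ is optimal at $\Gamma(\mathbf u)$.

Finally, let $S$ be optimal at an arbitrary $\mathbf u$. Adding $\varepsilon(2\chi_S-\mathbf 1)$ makes $S$ the only optimal solution, and a further small perturbation removes zero coordinates. By continuity, $S$ is optimal at $\Gamma(\mathbf u)$. Hence $\mathrm{Opt}(\mathbf w)\subseteq\mathrm{Opt}(\lambda\mathbf w)$ for all $\mathbf w$. Applying this also to $1/\lambda$ gives (2). ∎

**Proof of Corollary 5:**
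Let $Q$ be the convex hull of $\{\chi_S:S\in\mathcal H\}$, and call $S\triangle T$ the *support* of an edge $[\chi_S,\chi_T]$ of $Q$. We use two known characterizations, both also proved in [4].

- $\mathcal H$ is a $\Delta$-matroid if and only if every support has size at most two [7].
- If the members of $\mathcal H$ have equal size, then $\mathcal H$ is the set of bases of a matroid if and only if every support has size two [6].

The vectors $\mathbf u$ whose optimal face is a given edge form a nonempty relatively open subset of the hyperplane orthogonal to that edge. If the support has at least two elements, such a vector can be chosen without zero coordinates. Consequently a rigid block exists exactly when $\mathcal H$ is not a $\Delta$-matroid. In (a), all $\varphi_e$ coincide, so the claim follows from Theorem 4.

For (b), it suffices to show that all signed elements lie in one rigid block. First, the supports connect $[n]$. Otherwise there is a partition into nonempty sets $A,A'$ with every support inside one part. Given $S,T\in\mathcal H$, let $\mathbf u$ agree with $2\chi_S-\mathbf 1$ on $A$ and with $2\chi_T-\mathbf 1$ on $A'$, and let $R$ be optimal for the linear problem at $\mathbf u$. A vertex of $Q$ is optimal if and only if no incident edge improves it. Hence $R$ stays optimal when the coordinates in either part are set to zero. This forces $R=(S\cap A)\cup(T\cap A')$, contrary to indecomposability.

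Since all solutions have equal size, adding a constant to every $u_i$ does not change the optimal face. Each support $D$ thus gives the links $D\times\{+1\}$ and $D\times\{-1\}$. So the positive signed elements lie in one block, and so do the negative ones.

As $\mathcal H$ is not the set of bases of a matroid, some edge has a support $D$ with $|D|\ge3$. For distinct $i,j\in D$, we can choose a vector $\mathbf u$ with this optimal face and $u_i\ne u_j$. After adding a suitable constant, $u_i$ and $u_j$ have opposite signs and no coordinate is zero. The resulting link has size at least three and joins the positive and negative signed elements. ∎

## 3 Discussion

Theorem 1 shows that separability is not needed for linearity when singletons are available for comparison. Some regularity at the origin is needed, as Pekeč's example $f_S(\mathbf w)=(\sum_{i\in S}w_i^3)^{1/3}$ shows for $n\ge3$.

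Pekeč also suggested that his extension to $r$-homogeneous functions [9, Theorem 7] might hold without smoothness. (A function is $r$-homogeneous if $f(\lambda\mathbf w)=\lambda^rf(\mathbf w)$ for all $\lambda>0$.) For $r>0$ it holds without any regularity, provided the two half-lines receive separate coefficients.

**Proposition 10** *Let $P$ be defined on all proper subsets of $[n]$ and satisfy* **(L)**, *and let each $f_S$ be a sum of arbitrary functions of single weights. Suppose that some $f_{S_0}$ is $r$-homogeneous, $r>0$. Suppose also that $f_{S_0}$ and all $f_{\{i\}}$ have the same range, which contains the range of every $f_S$. Then* **(ILS)** *holds if and only if there are real constants such that, for all $S$,*
$$f_S(\mathbf w)=\sum_{i\in S}\big(a_{S,i}(w_i^+)^r-b_{S,i}(w_i^-)^r\big).$$

**Proof:** Sufficiency is clear. Assume **(ILS)**. Let $S,T$ be disjoint, let $f_S$ be $r$-homogeneous, and let its range contain that of $f_T$. At any $\mathbf w$, changing the weights in $S$ produces a tie between $S$ and $T$, which persists under scaling. Hence $f_T$ is $r$-homogeneous; this is [9, Lemma 3].

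Apply this first to a singleton outside $S_0$, then to all other singletons, and then to every proper subset. Each $f_S$ is thus $r$-homogeneous and vanishes at $\mathbf 0$. With $\mathbf e_i$ the unit vectors,
$$f_S(\mathbf w)=\sum_{i\in S}f_S(w_i\mathbf e_i)=\sum_{i\in S}\big(f_S(\mathbf e_i)(w_i^+)^r+f_S(-\mathbf e_i)(w_i^-)^r\big).\qquad∎$$

Separate coefficients are needed: for $n\ge3$, take $f_{\{i\}}=w_i$ and $f_S=\sum_{i\in S}(2w_i^+-w_i^-)$ for all other $S$.

For a single hypergraph, the following examples explain the assumptions of Theorem 3.

- Without additivity, $f_S=F(\sum_{i\in S}w_i)$ satisfies (2) for every strictly increasing $F$.
- Without **(U)**, which does not follow from Pekeč's assumptions, bounded terms and widely spaced constants $c_S$ can make one solution always optimal.
- An element common to all solutions can be given an arbitrary common term.
- If $|S\setminus T|=1$ is allowed, spanning trees of a complete graph with all terms equal to $t+t^3$ give a nonlinear invariant model, by the greedy algorithm [5].

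Sums of different powers do occur in Theorem 3(a). Take disjoint two-element sets $A,A',B,B'$ and a ninth element $j$. A solution is the union of one of $A$, $A'\cup\{j\}$ and one of $B$, $B'\cup\{j\}$. Its value is the sum of the weights in the first set plus the sum of the cubes of the weights in the second. The hypergraph is separated. The two choices are optimized independently, so (2) holds. Yet the term of $j$ in $A'\cup B'\cup\{j\}$ is $t+t^3$.

Two questions remain. We have not determined all hypergraphs for which the conclusion of Theorem 3(c) holds when the terms depend on the solution. Also, as in [9], our weights range over all of $\mathbf R^n$, and Lemma 7 uses continuity at zero. If only positive weights are admitted, $\sum_{i\in S}\log w_i$ is invariant whenever all solutions have equal size, so a classification on that domain must include logarithms.
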